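# The communication cost of cooperative excitation in stochastic large regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits networked agents must exchange to estimate a regression parameter that none of them can identify alone. Suppose that there are $p$ parameters and that the pooled information matrix has condition number $\kappa$. We prove that root mean square error $\varepsilon$ requires $\Omega(p\min\{\sqrt\kappa\log(1/\varepsilon),\,p\})$ bits, even with unlimited interaction, shared randomness and unlimited local computation. Hence, up to logarithmic factors, no scheme improves on the better of two classical ones: accelerated gradient iteration and transmission of the local information matrices. For infinitely many parameters decaying like $q^{-a}$ with $a\ge 3/2$, we show that the cost is $\min\{\sqrt\kappa\,\varepsilon^{-2/(2a-1)},(\kappa/\varepsilon^2)^{2/(2a+1)}\}$, again up to logarithmic factors. The lower bounds rest on a moment inequality for hook representations of the unitary group. They also give a quadratic lower bound for the two-processor convex optimization problem of Tsitsiklis and Luo.

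## 1. Introduction

The agents of a sensor or control network can identify together a model that none of them can identify alone. To do so they must communicate. When the model is large, the links rather than the sensors may decide what accuracy is attainable.

We consider $n\ge2$ agents, where agent $i$ observes pairs $(\phi_{k,i},y_{k+1,i})$ satisfying
$$y_{k+1,i}=\phi_{k,i}^\top\Theta+w_{k+1,i},\qquad 1\le k\le t. \tag{1.1}$$
The common parameter $\Theta$ may have infinitely many entries. A *cooperative* excitation condition requires only the sum of the local information matrices to be large. If the excitation is not persistent, the condition number $\kappa$ of this sum may grow with time.

Xie, Zhang and Guo [25] proved convergence of distributed least squares (LS) under such a condition in finite dimension. Gan, Xie, Liu and Zhang [11] treated infinitely many parameters by a truncation of growing dimension $p$, and Gan and Liu [10] gave a fully recursive algorithm. In the fusion step of [10], neighbors exchange $p\times p$ matrices, and reducing the complexity is listed there as future work. Compressed communication is studied in [9] for tracking problems. These works leave open how much communication cooperative excitation requires.

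The same question is old in optimization. Tsitsiklis and Luo [22] asked how many bits two processors need to minimize a sum of two convex functions on $\mathbb R^p$. Up to logarithms, their lower bound is linear in $p$ and their upper bound is quadratic. The lower bounds for quadratic objectives in [16] and for statistical estimation in [3, 27] are also essentially linear in $p$ per agent.

Stronger bounds are known under restrictions:

- The bounds of order $\sqrt\kappa\log(1/\varepsilon)$ on the number of rounds in [2, 20] restrict how iterates are formed, and [4] counts matrix–vector products.
- The quadratic bounds in [2] and [6] concern one round and one pass over the data, respectively.
- The quadratic bounds for linear systems in [21, 23] concern exact computation. See also [13] for related models.

To our knowledge, for unrestricted protocols at inverse polynomial accuracy, no lower bound exceeding $p$ by more than logarithmic factors was known.

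The difficulty is that a proposed solution can be *verified* with about $p$ numbers, so a proof must separate finding a solution from checking one. We expand the solution of a random instance in representations of the unitary group. A fixed share of its energy lies on Young diagrams with many rows, and we show that short protocols are almost uncorrelated with these diagrams. Our contributions are the following.

- We prove that every protocol with error $\varepsilon\le c$ uses at least
$$c\,p\min\{\sqrt\kappa\log(1/\varepsilon),\,p\} \tag{1.2}$$
bits, and that this is attained up to logarithmic factors (Theorem 4.7). Once $\kappa\ge p^2$, even constant accuracy costs a constant number of bits per entry of an information matrix.

- We find the cost, up to logarithmic factors, for infinitely many polynomially decaying parameters (Theorem 4.8). In fixed dimension, $O(\log\kappa)$ bits give any fixed accuracy. With infinitely many parameters, estimating just the first one takes about $\kappa^{2/(2a+1)}$ bits.

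- We prove a moment inequality for matrix coefficients of the unitary group that exploits the *shape* of the diagram (Lemma 4.3). For earlier uses of moment inequalities in communication complexity see [12, 15], and for hypercontractivity on compact Lie groups see [8].

Section 2 formulates the problem, and Section 3 gives the algorithm. Section 4 contains the main results and their proofs. Section 5 works out an example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Matrix theory

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable, $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$ and $\mathbb E[\xi;\mathcal H]=\mathbb E[\xi\,\mathbb I_{\mathcal H}]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Section 4.4.

A *Haar matrix* is uniformly distributed on the unitary group $\mathrm U(d)$. A *Ginibre matrix* is a $d\times d$ matrix of independent centered circular complex Gaussians of variance $1/d$.

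Let $\nu$ be a Young diagram with $j$ boxes and at most $d$ rows. The representation $\rho_\nu(X)$ is the restriction of $X^{\otimes j}$ to an irreducible subspace $V_\nu\subset(\mathbb C^d)^{\otimes j}$ of dimension $d_\nu$. Its derivative $\dot\rho_\nu(X)=\frac{d}{dx}\rho_\nu(I+xX)|_{x=0}$ satisfies $\|\dot\rho_\nu(X)\|\le j\|X\|$.

The *hook* $[j,b]$ is the diagram $(j-b+1,1,\dots,1)$ with $j$ boxes and $b$ rows. We call it *tall* if $b\ge j/2$. Symmetric and exterior powers of $\mathbb C^d$ are denoted by $\mathrm S^m$ and $\Lambda^m$. The next two lemmas collect standard facts.

**Lemma 2.1** ([5, 14, 18]).

(a) *(Schur orthogonality.) For a Haar matrix $U$, matrix coefficients of different $\rho_\nu$ are orthogonal, and $\mathbb E|\operatorname{tr}(Z\rho_\nu(U))|^2=\|Z\|_F^2/d_\nu$.*

(b) *(Young's and Pieri's rules.) The multiplicity of $V_\nu$ in $(\mathrm S^m)^{\otimes d}$ is the dimension of the weight space $(m,\dots,m)$ of $V_\nu$. The hook $[j,b]$ occurs in $\mathrm S^{j-b}\otimes\Lambda^b$.*

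(c) *(Murnaghan–Nakayama rule.) For $1\le j\le d$, $\operatorname{tr}X^j=\sum_{b=1}^j(-1)^{b-1}\operatorname{tr}\rho_{[j,b]}(X)$.*

(d) *(Casimir element.) $\sum_{x,y=1}^d\dot\rho_\nu(e_xe_y^*)\dot\rho_\nu(e_ye_x^*)=\sum_i\nu_i(\nu_i+d+1-2i)\,I$.*

**Lemma 2.2** ([5, 24]).

(a) *There is $C_0\ge1$ such that a Ginibre matrix satisfies $\mathbb P(\|A\|>x)\le e^{-cdx^2}$ for $x\ge C_0$. Also $\mathbb E\log|\det A|^2\ge-d$.*

(b) *For a linear map $M$, a standard complex Gaussian vector $\xi$ and $s\ge1$, we have $\big\|\|M\xi\|\big\|_s\le\|M\|_F+C\sqrt s\,\|M\|$.*

(c) *Let $\omega_1,\dots,\omega_d$ be the eigenvalues of a Haar matrix. If $f$ is positive and continuous on the unit circle with mean $\bar f$, then $\mathbb E\prod_if(\omega_i)\le\bar f^{\,d}$.*

For the determinant in (a), recall that $d^d|\det A|^2$ is a product of independent Gamma variables of shapes $1,\dots,d$. Its expected logarithm is $d\,\Gamma'(d+1)/\Gamma(d+1)-d\ge d\log d-d$. In (c), the expectation is a Toeplitz determinant by the Heine–Szegő identity, and Hadamard's inequality applies.

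### 2.2. Communication topology

In a *$B$-bit protocol*, the agents share a random string and post at most $B$ bits in total on a board that all of them read. The board and the random string determine who speaks next. Each bit is an arbitrary measurable function of these and of the speaker's data. There is no limit on memory, computation or the number of rounds.

Lower bounds in this model apply to every communication graph. Conversely, on a strongly connected graph a posted bit can be delivered to all agents by $n-1$ transmissions.

### 2.3. System model

Let $\Theta^{[q]}$ be the $q$-th entry of $\Theta$. We study two parameter classes:
$$\mathcal B_p=\{\Theta:\|\Theta\|\le1,\ \Theta^{[q]}=0\text{ for }q>p\},\qquad \mathcal T_a=\{\Theta:|\Theta^{[q]}|\le q^{-a}\text{ for all }q\}.$$
Put $\mathcal Q(v)=\sum_{i\le n}\sum_{k\le t}(\phi_{k,i}^\top v)^2$. The *cooperative excitation condition* with parameters $(p,\lambda,\kappa)$ is
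$$\mathcal Q(v)\ge\lambda\|v\|^2\ \text{ for }v\text{ supported on }\{1,\dots,p\},\qquad \mathcal Q(v)\le\kappa\lambda\|v\|^2\ \text{ for }v\in\ell^2. \tag{2.1}$$
All three parameters may depend on $t$. Persistent excitation corresponds to $\lambda\asymp t$ and bounded $\kappa$.

**Remark 2.1.** Condition (2.1) uses the regressors without the zero padding of [10]. At each time when the dimension grows, the last coordinate of all earlier padded regressors is zero. Their information matrix is then singular, whatever the data.

## 3. Distributed estimation algorithm

Choose a truncation dimension $D\le p$ and a diagonal matrix $R$ with entries $R_q\in[0,\kappa]$. Let $X_i\in\mathbb R^{t\times D}$ contain the truncated regressors of agent $i$, and let $Y_i$ contain its outputs. The algorithm approximates the minimizer $\theta^\circ$ of
$$f(\theta)=\sum_{i=1}^nf_i(\theta)+\tfrac12\theta^\top R\theta,\qquad f_i(\theta)=\frac1{2\lambda}\|X_i\theta-Y_i\|^2. \tag{3.1}$$
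Agent $i$ needs only $X_i^\top X_i$ and $X_i^\top Y_i$, which it can accumulate online.

Call the first $h$ coordinates the *head*, and split the remaining *tail* into blocks $I_1,I_2,\dots$. For $x\in\mathbb R^{D-h}$, let $\theta(x)$ have tail entries $x_q/\sqrt{1+R_q}$, and let its head minimize $f$ given that tail. Put
$$g(x)=f(\theta(x)),\qquad L_m=1+\frac{\kappa}{1+\min_{q\in I_m}R_q},\qquad \sigma=\Big(\sum_m\sqrt{L_m}\Big)^{-1}.$$
Let $\nabla_mg$ be the part of $\nabla g$ in block $I_m$, padded with zeros.

**Algorithm 1** (LS with a transmitted head and an accelerated tail). Set $u=v=0$.

**Step 1.** Each agent posts the leading $h\times h$ block of $X_i^\top X_i/\lambda$.

**Step 2.** Repeat the following $T$ times.

1. Put $x=(u+\sigma v)/(1+\sigma)$, and draw a block $m$ with probability $\sigma\sqrt{L_m}$.
2. Each agent posts the head of $\nabla f_i$ at the point with zero head and the tail of $\theta(x)$. All agents can now compute $\theta(x)$.
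3. Each agent posts block $I_m$ of $\nabla f_i(\theta(x))$, and all agents set
$$u\leftarrow x-L_m^{-1}\nabla_mg(x),\qquad v\leftarrow(1-\sigma)v+\sigma x-L_m^{-1/2}\nabla_mg(x).$$

**Step 3.** Compute $\theta(u)$ in the same way and output it, padded with zeros.

Posted numbers are rounded to multiples of $1/N$. If one exceeds $N$ in absolute value, the agents stop and output $0$. Step 2 is omitted when $h=D$.

**Remark 3.1.** Step 2 is the accelerated coordinate method of [1, 19], applied to blocks. With a single block it is accelerated gradient descent. With $h=D$, the algorithm transmits the full information matrices once. Table 1 places the resulting bounds among the known lower bounds.

**Table 1.** Lower bounds for two agents.

| Source | Algorithms covered | Lower bound |
|---|---|---|
| [16, 22] | any number of rounds | about $p\log(1/\varepsilon)$ bits |
| [2, 20] | restricted iterates | $\sqrt\kappa\log(1/\varepsilon)$ rounds |
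| [2, 6] | one round, or one pass | $p^2$ bits |
| Theorem 4.7 | all protocols | $p\min\{\sqrt\kappa\log(1/\varepsilon),p\}$ bits |

## 4. The Main results

### 4.1. Assumptions

**Assumption 4.1.** The regressors are deterministic, and each agent knows only its own. The noise variables are independent and $N(0,1)$.

**Assumption 4.2.** Condition (2.1) holds, and $t\ge p$.

For a parameter class $\mathcal T$, define
$$\mathcal R(B,\mathcal T)=\inf\sup\mathbb E\|\hat\Theta-\Theta\|^2 .$$
The infimum is over all $B$-bit protocols and all estimates $\hat\Theta$ that agent 1 can form from the board, the random string and its own data. The supremum is over $\Theta\in\mathcal T$ and all regressors satisfying the assumptions. The protocol may depend on $n,t,p,\lambda,\kappa$ and $\mathcal T$.

**Remark 4.1.** Assumption 4.1 is a special case of the adapted regressors and martingale difference noise used in [10, 25]. The lower bounds therefore hold in that generality too. Their proofs also work without noise.

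### 4.2. Key lemmas

The first three lemmas bound high moments of matrix coefficients. Symmetric tensor factors do no harm, and each antisymmetric factor yields a gain.

**Lemma 4.1.** *For an operator $Z$ on $\mathrm S^m$ and a Haar matrix $U$, we have $\|\operatorname{tr}(ZU^{\otimes m})\|_{2d}\le\|Z\|_F$.*

*Proof.* Let $P=\operatorname{tr}(ZU^{\otimes m})$. Decompose $(\mathrm S^m)^{\otimes d}$ orthogonally into irreducible subspaces, with $V_\nu$ appearing $m_\nu$ times. Let $Z_{\nu,1},\dots,Z_{\nu,m_\nu}$ be the corresponding diagonal blocks of $Z^{\otimes d}$. Then $P^d=\sum_\nu\operatorname{tr}\big(\sum_iZ_{\nu,i}\,\rho_\nu(U)\big)$. Lemma 2.1(b) gives $m_\nu\le d_\nu$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality,
$$\mathbb E|P|^{2d}=\sum_\nu\frac1{d_\nu}\Big\|\sum_iZ_{\nu,i}\Big\|_F^2\le\sum_{\nu,i}\|Z_{\nu,i}\|_F^2\le\|Z\|_F^{2d}.\qquad\square$$

Let $\mathcal K$ be a finite-dimensional Hilbert space. Let $Z$ be an operator on $\mathcal K\otimes\Lambda^b$, extended by zero to $\mathcal K\otimes(\mathbb C^d)^{\otimes b}$. Write $Z[X_1,\dots,X_b]$ for the partial trace of $Z(I\otimes X_1\otimes\dots\otimes X_b)$ over the last $b$ factors. The next proof combines Gaussian decoupling [17] with an estimate in the spirit of Yang's bound for fermion pairs [26].

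**Lemma 4.2.** *For a Ginibre matrix $A$ and $s\ge b\ge1$,*
$$\big\|\,\|Z[A,\dots,A]\|_F\big\|_s\le(Cs/d)^{b/2}\|Z\|_F.$$

*Proof.* Write $A=b^{-1/2}(G_1+\dots+G_b)$ with independent Ginibre matrices $G_m$. The residuals $G_m-A/\sqrt b$ are independent of $A$, and their joint law is invariant under a common phase. They therefore drop out of the conditional expectation of any polynomial that involves no complex conjugates. Thus
$$Z[A,\dots,A]=b^{b/2}\,\mathbb E\big[Z[G_1,\dots,G_b]\mid A\big]. \tag{4.1}$$

We remove the factors one at a time. Let $Y$ be an operator on $\mathcal K\otimes\Lambda^m$. Let $M(X)$ be the partial trace of $Y(I\otimes X)$ over the last factor, which is an operator on $\mathcal K\otimes\Lambda^{m-1}$. The entries of the linear map $M$ are those of $Y$, so $\|M\|_F=\|Y\|_F$.

For a singular value decomposition $X=\sum_i\sigma_iu_iv_i^*$, we have $M(X)=\sum_i\sigma_i(I\otimes v_i^*)Y(I\otimes u_i)$. Contraction of one factor with a unit vector has norm $m^{-1/2}$ on $\Lambda^m$, as one sees in a basis of wedge products. Hence
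$$\|M(X)\|_F\le m^{-1/2}\sum_i\sigma_i\|(I\otimes v_i^*)Y\|_F\le m^{-1/2}\|X\|_F\|Y\|_F .$$
By Lemma 2.2(b) and $m\le s$,
$$\big\|\,\|M(G_m)\|_F\big\|_s\le d^{-1/2}\big(1+C\sqrt{s/m}\big)\|Y\|_F\le\Big(\frac{Cs}{md}\Big)^{1/2}\|Y\|_F .$$
Apply this conditionally for each $m=1,\dots,b$. By (4.1) and Jensen's inequality, the norm in the lemma is at most $(b^b/b!)^{1/2}(Cs/d)^{b/2}\|Z\|_F$. Finally, $b^b/b!\le e^b$. $\square$

**Lemma 4.3** (Tall hooks). *There is an absolute constant $\eta\in(0,1/100]$ with the following property. For every tall hook $\nu=[j,b]$ with $j\le\eta d$, every operator $Z$ on $V_\nu$ and a Haar matrix $U$,*
$$\|\operatorname{tr}(Z\rho_\nu(U))\|_{2\eta d}\le e^{-6j}\|Z\|_F .$$

*Proof.* Put $s=2\eta d$. Realize $V_\nu$ inside $\mathrm S^{j-b}\otimes\Lambda^b$. Let $\Pi$ be the orthogonal projection of $(\mathbb C^d)^{\otimes j}$ onto $V_\nu$, so that $Z=\Pi Z\Pi$.

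Take independent Ginibre matrices $A_0,A_1$, and define $U$ by the polar decomposition $(A_0+A_1)/\sqrt2=UH$. Put
$$T=A_0^{\otimes(j-b)}\otimes A_1^{\otimes b},\qquad\mathcal E=\{\|A_0\|\le C_0\}.$$
By left unitary invariance, $U$ is a Haar matrix independent of the pair $(U^*A_0,U^*A_1)$. This pair determines $\mathcal E$. By right invariance, the law of the pair is invariant under simultaneous conjugation. Schur's lemma therefore gives
$$\mathbb E\big[\mathbb I_{\mathcal E}\,\Pi(U^*)^{\otimes j}T\,\Pi\big]=\gamma\Pi$$
for a scalar $\gamma$. Since $\Pi$ commutes with $U^{\otimes j}$,
$$\mathbb E\big[\mathbb I_{\mathcal E}\operatorname{tr}(ZT)\mid U\big]=\gamma\operatorname{tr}(Z\rho_\nu(U)). \tag{4.2}$$

**(1) A lower bound on $|\gamma|$.** Let $\gamma_0$ be the same scalar without the indicator. As in (4.1), $\mathbb E[T\mid UH]=2^{-j/2}(UH)^{\otimes j}$. Hence $\gamma_0=2^{-j/2}\,\mathbb E\operatorname{tr}\rho_\nu(H)/d_\nu$.

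The eigenvalues of $\rho_\nu(H)$ are positive. Their geometric mean is $(\det H)^{j/d}$, because the weights of $V_\nu$ average to $(j/d,\dots,j/d)$. The inequality of the means, Jensen's inequality and Lemma 2.2(a) give $\gamma_0\ge(2e)^{-j/2}$.

Lemma 2.2(a) also gives $\mathbb E\|A_0\|^m\le C^m$ for $m\le d$. By the Cauchy–Schwarz inequality,
$$|\gamma-\gamma_0|\le\mathbb E\big[\|A_0\|^{j-b}\|A_1\|^b;\mathcal E^c\big]\le C^je^{-cd}.$$
Since $d\ge j/\eta$, this is at most $\gamma_0/2$ for small $\eta$. Thus $|\gamma|\ge\frac12(2e)^{-j/2}$.

**(2) The moment bound.** Let $A_0=U_0H_0$ be the polar decomposition. Then $U_0$ is a Haar matrix independent of $(H_0,A_1)$. Put $Z'=Z[A_1,\dots,A_1]$, an operator on $\mathrm S^{j-b}$. We have
$$\operatorname{tr}(ZT)=\operatorname{tr}\big(H_0^{\otimes(j-b)}Z'\,U_0^{\otimes(j-b)}\big).$$
Apply Lemma 4.1 given $(H_0,A_1)$, and then Lemma 4.2. This yields
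$$\|\mathbb I_{\mathcal E}\operatorname{tr}(ZT)\|_s\le C_0^{\,j}(Cs/d)^{b/2}\|Z\|_F.$$
By (4.2) and $b\ge j/2$, it follows that $\|\operatorname{tr}(Z\rho_\nu(U))\|_s\le(C\eta^{1/4})^j\|Z\|_F$. Take $\eta$ small enough. $\square$

From now on, $U$ and $V$ are independent Haar matrices. We call a function of $(U,V)$ *$B$-simple* if it is constant on each cell of a partition of $\mathrm U(d)\times\mathrm U(d)$ into at most $2^B$ measurable rectangles $\mathcal A\times\mathcal A'$. If one party knows $U$ and the other knows $V$, then every function of the board of a deterministic $B$-bit protocol is $B$-simple.

**Lemma 4.4.** *Let $\nu$ be a tall hook with $j\le\eta d$ boxes. Let $Y$ be a $B$-simple function whose values are operators on $V_\nu$. If $B\le\eta jd$, then*
$$|\mathbb E\operatorname{tr}(Y\rho_\nu(UV))|\le e^{-11j}\sup\|Y\|.$$

*Proof.* Put $s=2\eta d$ and $M_{\mathcal A}=\mathbb E[\rho_\nu(U);U\in\mathcal A]$. By duality, Hölder's inequality and Lemma 4.3,
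$$\|M_{\mathcal A}\|_F\le e^{-6j}\,\mathbb P(\mathcal A)^{1-1/s}.$$
A cell $\mathcal A\times\mathcal A'$ of probability $\pi$ therefore contributes
$$|\operatorname{tr}(YM_{\mathcal A}M_{\mathcal A'})|\le e^{-12j}\pi^{1-1/s}\sup\|Y\|.$$
The probabilities of the cells sum to one, so $\sum\pi^{1-1/s}\le2^{B/s}\le e^j$. $\square$

We apply this to a resolvent. Expanding powers of a Haar matrix in hooks is a classical device, used for example in [7]. Fix integers $r,J$ with $2\le r\le J\le\eta d/2$, and put
$$z=1-1/r,\qquad G=(I-zUV)^{-1},\qquad F=Ge_1,\qquad\mathcal H=\{\|F\|^2\le4r\}. \tag{4.3}$$
Let $F_1$ be the first entry of $F$. From $\|F-e_1\|=z\|F\|$ we get
$$0\le\operatorname{Re}F_1=\tfrac12+\tfrac12(1-z^2)\|F\|^2\le\tfrac12+\|F\|^2/r. \tag{4.4}$$

**Lemma 4.5.**

(i) *Every $\eta Jd$-simple function $\psi$ with values in $\mathbb C^d$ satisfies $\mathbb E[\|\psi-F\|^2;\mathcal H]\ge rz^{4J}/32$.*

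(ii) *Let $r=J=\lfloor\eta d/2\rfloor$ and $d\ge C$. Every real $\eta Jd$-simple function $\psi$ satisfies $\mathbb E[(\psi-\operatorname{Re}F_1)^2;\mathcal H]\ge c_1$, where $c_1>0$ is absolute.*

*Proof.* We use $z^{4J}\ge4^{-4J/r}\ge16^{-J}$ and $d/r\ge200J/r$ throughout.

**(1) The event $\mathcal H$.** Put $\tau=\|F\|^2/r$, and let $\xi$ be an independent standard complex Gaussian vector. Let $\omega_i$ be the eigenvalues of the Haar matrix $UV$. On the unit circle, $|1-z\omega|^{-2}$ is at most $r^2$ and has mean $1/(1-z^2)\le r$. Since $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, Lemma 2.2(c) gives
$$\mathbb E\exp\frac{\|G\xi\|^2}{2r^2}=\mathbb E\prod_i\Big(1-\frac{|1-z\omega_i|^{-2}}{2r^2}\Big)^{-1}\le\Big(1+\frac1r\Big)^d\le e^{d/r}.$$
By conjugation invariance, $\|G\xi\|^2$ has the law of $\|\xi\|^2\|F\|^2$. Jensen's inequality in $\xi$ gives $\mathbb E e^{\tau d/(2r)}\le e^{d/r}$. Hence $\mathbb P(\tau>x)\le e^{-(x/2-1)d/r}$, and
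$$\mathbb E[\tau^2;\mathcal H^c]\le17e^{-d/r}. \tag{4.5}$$

**(2) The hook expansion.** Put $W=UV$. Differentiate Lemma 2.1(c) along $X=(I+xe_1y^*)W$ at $x=0$. This gives $W^je_1=\sum_{b=1}^jF_{j,b}$, where for $\nu=[j,b]$ and all $y\in\mathbb C^d$,
$$y^*F_{j,b}=\frac{(-1)^{b-1}}j\operatorname{tr}\big(\dot\rho_\nu(e_1y^*)\rho_\nu(W)\big). \tag{4.6}$$

Let $j\le d/4$. The scalar in Lemma 2.1(d) is then at least $j(d-2j)\ge jd/2$. By symmetry, every index $x$ contributes equally to the trace of the Casimir element. Therefore
$$\mathbb E\|F_{j,b}\|^2=\frac1{j^2d_\nu}\sum_{y=1}^d\|\dot\rho_\nu(e_1e_y^*)\|_F^2\ge\frac1{2j}.$$
The Hermitian matrix $\dot\rho_\nu(e_1e_1^*)$ has nonnegative integer eigenvalues with average $j/d$. Their squares have at least this average, so $\mathbb E|e_1^*F_{j,b}|^2\ge1/(jd)$.

Define
$$F^\sharp=\sum_{J\le j<2J}\ \sum_{j/2\le b\le j}z^jF_{j,b}.$$
In $F=\sum_{j\ge0}z^jW^je_1$, terms of different degrees are orthogonal, and so are terms from different hooks. Thus each entry of $F-F^\sharp$ is orthogonal to each entry of $F^\sharp$. There are at least $j/2$ tall hooks with $j$ boxes, so
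$$\Delta:=\mathbb E\|F^\sharp\|^2\ge\frac{rz^{4J}}4,\qquad\Delta_1:=\mathbb E|F_1^\sharp|^2\ge\frac{Jz^{4J}}{2d}. \tag{4.7}$$
For an $\eta Jd$-simple vector function $\psi$, Lemma 4.4 and (4.6) give
$$|\mathbb E\,\psi^*F^\sharp|\le\sup\|\psi\|\sum_{j\ge J}je^{-11j}\le e^{-9J}\sup\|\psi\|. \tag{4.8}$$

**(3) Proof of (i).** Projecting $\psi$ onto the ball of radius $2\sqrt r$ does not increase the error on $\mathcal H$. So assume $\|\psi\|\le2\sqrt r$. The right side of (4.8) is then at most $\Delta/2$, and hence $|\mathbb E(F-\psi)^*F^\sharp|\ge\Delta/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|F-\psi\|^2\ge\Delta/4\ge rz^{4J}/16.$$
On $\mathcal H^c$ we have $\|F-\psi\|^2\le4r\tau\le r\tau^2$. By (4.5), this event contributes at most $17re^{-d/r}\le rz^{4J}/32$.

**(4) Proof of (ii).** By (4.4) we may assume $0\le\psi\le5$. Here $\Delta_1\ge r/(512d)$. Phase invariance of $W$ gives $\mathbb E F_1F_1^\sharp=0$, so $\mathbb E[(\operatorname{Re}F_1)F_1^\sharp]=\Delta_1/2$. Applying (4.8) to $\psi e_1$ gives $|\mathbb E\psi F_1^\sharp|\le\Delta_1/4$ for large $d$. Therefore $\mathbb E(\psi-\operatorname{Re}F_1)^2\ge\Delta_1/16$.

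On $\mathcal H^c$ the error is at most $2\tau$, so this event contributes at most $68e^{-d/r}\le\Delta_1/32$. Since $r/d\ge\eta/4$, the claim follows. $\square$

The last lemma analyzes the algorithm.

**Lemma 4.6.** *Let Assumptions 4.1 and 4.2 hold, with $\|\Theta\|\le2$ and $D\le\min\{p,\lambda\}$. For $0<\varepsilon\le1/2$, Algorithm 1 can be run so that*
$$\mathbb E\|\hat\Theta-\Theta\|^2\le2\,\mathbb E\|\theta^\circ-\Theta\|^2+\varepsilon^2,$$
*and the number of bits is at most*
$$Cn\log\frac{nD\kappa}\varepsilon\Big(h^2+\log\frac\kappa\varepsilon\sum_m(h+|I_m|)\sqrt{L_m}\Big). \tag{4.9}$$

*Proof.* The Hessian of $f$ lies between $I+R$ and $\kappa I+R$. The Hessian of $g$ is a rescaled Schur complement of it. It therefore lies between $I$ and $2\kappa I$, and its $m$-th diagonal block is at most $L_mI$. Let $x^\circ$ minimize $g$, and put
$$\mathcal V=g(u)-g(x^\circ)+\tfrac12\|v-x^\circ\|^2.$$
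Then $\|\theta(u)-\theta^\circ\|^2\le2\mathcal V$.

Consider one step without rounding, and translate so that $x^\circ=0$ and $g(x^\circ)=0$. Put $\bar v=(1-\sigma)v+\sigma x$. The update of $u$ lowers $g$ from $g(x)$ by at least $\|\nabla_mg(x)\|^2/(2L_m)$. This cancels the quadratic term from the update of $v$. Averaging over $m$, the new value $\mathcal V^+$ satisfies
$$\mathbb E_m\mathcal V^+\le g(x)-\sigma\nabla g(x)^\top\bar v+\tfrac12\|\bar v\|^2 .$$
Now $\sigma\bar v=\sigma x+(1-\sigma)(x-u)$. Strong convexity gives $g(x)-\nabla g(x)^\top x\le-\frac12\|x\|^2$, and convexity gives $g(x)+\nabla g(x)^\top(u-x)\le g(u)$. Also $\|\bar v\|^2\le(1-\sigma)\|v\|^2+\sigma\|x\|^2$. Hence $\mathbb E_m\mathcal V^+\le(1-\sigma)\mathcal V$.

Next include rounding, but ignore the stopping rule. Let $P$ denote quantities bounded by a fixed power of $2nD\kappa$. The variable $\xi=\sum_i\|X_i^\top Y_i\|/\lambda$ satisfies $\mathbb E\xi^2\le P$, and initially $\mathbb E\mathcal V\le C\kappa^3$. The head matrix is at least $I$. So for $N\ge P$, rounding changes $\sqrt{\mathcal V^+}$ by at most $P(1+\xi+\sqrt{\mathcal V})/N$, and the same bound holds for the error made in Step 3. Minkowski's inequality gives
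$$(\mathbb E\mathcal V^+)^{1/2}\le(1-\sigma/4)(\mathbb E\mathcal V)^{1/2}+P/N .$$

Take $T=\lceil C\sigma^{-1}\log(\kappa/\varepsilon)\rceil$ and $N=(nD\kappa/\varepsilon)^C$. The mean square distance of the output from $\theta^\circ$ is then at most $\varepsilon^2/8$. All posted numbers have second moment at most $P$. By Markov's inequality, the stopping rule is triggered with probability at most $\varepsilon^2/16$.

The expected number of bits is bounded by (4.9). To obtain a worst-case bound, draw all blocks in advance, conditioned on the cost being at most twice its mean. This at most doubles the last two error bounds, and the lemma follows. $\square$

### 4.3. Parameter convergence

We first treat $p$ parameters, where $p$ may grow with $t$.

**Theorem 4.7.** *Let Assumptions 4.1 and 4.2 hold.*

(i) *For all $p\ge1$, $\lambda>0$, $\kappa\ge1$ and $B\le cp^2$,*
$$\mathcal R(B,\mathcal B_p)\ge c\exp\Big(-\frac{CB}{p\sqrt\kappa}\Big).$$
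*In particular, risk $\varepsilon^2$ with $\varepsilon\le c$ requires the number of bits in (1.2).*

(ii) *For $0<\varepsilon\le1/2$, we have $\mathcal R(B,\mathcal B_p)\le2p/\lambda+\varepsilon^2$ whenever*
$$B\ge Cnp\,\min\{\sqrt\kappa\log(\kappa/\varepsilon),\,p\}\,\log(np\kappa/\varepsilon).$$

*Proof.* (i) First give all the data to agent 2. For a fixed random string and fixed noise at agent 1, the estimate takes at most $2^B$ values. Balls of radius $2^{-(B+1)/p}$ around these values cover at most half of the unit ball. Hence $\mathcal R\ge4^{-B/p}/8$. This proves (i) when $p$ or $\kappa$ is bounded by a constant, so we may assume that both are large.

Put
$$d=\lfloor p/4\rfloor,\qquad r=\min\{\lfloor\sqrt\kappa/4\rfloor,\lfloor\eta d/2\rfloor\},\qquad J=\max\{r,\lceil2B/(\eta d)\rceil\}.$$
Since $B\le cp^2$, we have $J\le\lfloor\eta d/2\rfloor$. We use the notation (4.3).

**(1) The instance.** Identify $\mathbb R^{4d}$ with $\mathbb C^d\times\mathbb C^d$, and define
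$$M(u,v)=\big(u-\sqrt z\,Uv,\ v-\sqrt z\,Vu\big). \tag{4.10}$$
This is the identity minus $\sqrt z$ times a unitary map. Its singular values therefore lie in $[1/(2r),2]$.

Agent 1 receives the first $2d$ real rows of $2r\sqrt\lambda\,M$ as regressors. Agent 2 receives the other $2d$ rows, together with the regressors $\sqrt\lambda\,e_q$ for $4d<q\le p$. All remaining regressors are zero. Since $16r^2\le\kappa$, condition (2.1) holds.

Take
$$\Theta=(8r)^{-1/2}\big(F,\ \sqrt z\,VF\big),$$
padded with zeros. On $\mathcal H$ we have $\Theta\in\mathcal B_p$. Moreover, $M\Theta=(8r)^{-1/2}(e_1,0)$ does not depend on $(U,V)$. So once the noise is fixed, the data of agent 1 are a function of $U$ alone, and the data of all other agents are a function of $V$ alone.

**(2) The reduction.** A protocol with worst-case risk $\varrho$ gives agent 1 an estimate $\hat F$ with $\mathbb E[\|\hat F-F\|^2;\mathcal H]\le8r\varrho$. Put $\delta^2=z^{4J}/128$. Let agent 1 project $\hat F$ onto the ball of radius $2\sqrt r$ and post the nearest point $\psi$ of a $\delta\sqrt r$-net of that ball. This takes at most
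$$\lceil2d\log_2(5/\delta)\rceil\le CdJ/r\le\eta Jd/2$$
further bits, because $r$ is large.

For every value of the noise and of the random string, $\psi$ is now $\eta Jd$-simple. Lemma 4.5(i) gives $16r\varrho+2\delta^2r\ge rz^{4J}/32$. Hence $\varrho\ge c\,4^{-4J/r}$.

If $r=\lfloor\eta d/2\rfloor$, then $J=r$. Otherwise $J/r\le2+CB/(p\sqrt\kappa)$. This proves (i).

(ii) If $\lambda<p$, output $0$. Otherwise take $D=p$ and $R=0$, so that $\mathbb E\|\theta^\circ-\Theta\|^2\le p/\lambda$. Apply Lemma 4.6, either with $h=0$ and a single block or with $h=p$. $\square$

**Remark 4.2.** Let $p=p_t\to\infty$ and $\kappa=\kappa_t$. If the worst-case risk tends to zero, then the total number of bits sent up to time $t$ is eventually at least $c\,p_t\min\{\sqrt{\kappa_t},p_t\}$. This holds however large $\lambda$ is. The cost comes from the cooperative nature of (2.1): an agent that satisfied (2.1) alone could simply post its own estimate.

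**Remark 4.3.** The hard instance can be realized with bounded regressors. Each agent's matrix may be multiplied on the left by any $t$-row matrix with orthonormal columns. A random choice shows that all entries can be made $O(\sqrt{\kappa\lambda\log(tp)/t})$. The lower bound thus holds with $|\phi_{k,i}^{[q]}|\le1$ whenever $\kappa\lambda\le ct/\log(tp)$.

**Remark 4.4** (The problem of Tsitsiklis and Luo). Take $r=\lfloor\eta d/2\rfloor$, and give two processors the convex quadratics
$$\|u-\sqrt z\,Uv-(8r)^{-1/2}e_1\|^2\qquad\text{and}\qquad\|v-\sqrt z\,Vu\|^2 .$$
Their sum vanishes at $\Theta$ and is at least $\|(u,v)-\Theta\|^2/(4r^2)$. A minimizer over $[-1,1]^p$ to accuracy $c/p^2$ is therefore within a small constant distance of $\Theta$ on $\mathcal H$. Success probability $2/3$ can be amplified by a constant number of repetitions, keeping an output that is close to a majority of the outputs. So this minimization requires $\Omega(p^2)$ bits, even for randomized protocols. The quadratic dependence on the dimension in the upper bound of [22] is therefore necessary at inverse polynomial accuracy.

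### 4.4. Infinitely many parameters

In this subsection, constants may depend on $a$ and $n$. On $\mathcal T_a$, centralized LS truncated at dimension $p$ has risk $O(p/\lambda+\kappa p^{1-2a})$. We consider every accuracy above this level. Let $B^*(\varepsilon)$ be the least $B$ with $\mathcal R(B,\mathcal T_a)\le\varepsilon^2$.

**Theorem 4.8.** *Let $a\ge3/2$, and let Assumptions 4.1 and 4.2 hold. There are $\varepsilon_0,C_1,C>0$ such that, whenever*
$$C_1(p/\lambda+\kappa p^{1-2a})\le\varepsilon^2\le\varepsilon_0^2,$$
*we have $\ell^{-C}Q\le B^*(\varepsilon)\le\ell^CQ$, where $\ell=\log(\kappa/\varepsilon)$ and*
$$Q=\min\Big\{\sqrt\kappa\;\varepsilon^{-\frac2{2a-1}},\ \big(\kappa/\varepsilon^2\big)^{\frac2{2a+1}}\Big\}.$$
*If $\kappa\ge\varepsilon^{-4/(2a-1)}$, the lower bound holds even when only $\Theta^{[1]}$ is to be estimated.*

*Proof.* Put $d_0=\varepsilon^{-2/(2a-1)}$ and $d_1=(\kappa/\varepsilon^2)^{1/(2a+1)}$, so that $Q=\min\{d_0\sqrt\kappa,d_1^2\}$. By decreasing $\varepsilon_0$ we may make $\ell$ as large as needed.

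**(1) The upper bound.** Let $D$ be the least integer with $C_1\kappa D^{1-2a}\le\varepsilon^2$. Then $D\le p\le\lambda$. Also $D\le CQ$, because $a\ge3/2$. Put
$$\mu=\frac{\varepsilon^2}{C_1\log(eD)},\qquad R_q=\min\{\mu q^{2a-1},\kappa\}.$$
Let $X$ and $Y$ stack the data of all agents, and let $\theta$ be the first $D$ entries of $\Theta$. Then $Y=X\theta+e+w$, where $\|e\|^2\le\kappa\lambda D^{1-2a}$ by (2.1). We have
$$\theta^\circ-\theta=(X^\top X+\lambda R)^{-1}(X^\top e+X^\top w-\lambda R\theta).$$
The three terms have mean square norms at most $\kappa D^{1-2a}$, $D/\lambda$ and $\theta^\top R\theta\le\mu\log(eD)$, respectively. The omitted entries of $\Theta$ contribute at most $D^{1-2a}$. Thus $\mathbb E\|\theta^\circ-\Theta\|^2\le\varepsilon^2/4$ for large $C_1$.

Apply Lemma 4.6 with accuracy $\varepsilon/2$ and the dyadic blocks $[x,2x)\cap[1,D]$, where $x=(h+1)2^m$. There are $O(\ell)$ blocks. The block starting at $x$ contributes at most
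$$C\Big(x+\sqrt\kappa\,\min\{x,\ \mu^{-1/2}x^{3/2-a}\}\Big)$$
to the sum in (4.9).

With $h=0$, this is at most $C(D+\sqrt\kappa\,\mu^{-1/(2a-1)})$. With $h=\min\{D,\lceil(\kappa/\mu)^{1/(2a+1)}\rceil\}$, it is at most $C(D+h^2)$. The better choice uses at most $\ell^CQ$ bits.

**(2) Flattening.** For the lower bounds we place Euclidean balls inside $\mathcal T_a$ by a shared random rotation. If $O$ is a uniformly distributed orthogonal matrix and $\theta\in\mathbb R^m$, then
$$\mathbb P\big(\|O\theta\|_\infty>\ell\|\theta\|/\sqrt m\big)\le2me^{-\ell^2/2}. \tag{4.11}$$
We use this only for $m\le4e^\ell$, where the right side is as small as we wish. In both constructions, each unused coordinate $q\le p$ has $\Theta^{[q]}=0$ and is excited by a regressor $\sqrt\lambda\,e_q$ of agent 2.

**(3) The lower bound for $\kappa\le d_0^2$.** Here $\ell\le C\log(1/\varepsilon)$. So $m=\lfloor(\varepsilon\ell^2)^{-2/(2a-1)}\rfloor$ satisfies $d_0\ell^{-C}\le m\le p$.

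Take an instance with $\theta\in\mathcal B_m$, horizon $m$ and excitation parameters $(m,\lambda\varepsilon^2\ell^2,\kappa)$. Replace each regressor $\phi$ by $O\phi/(\varepsilon\ell)$, and excite the unused coordinates as in (2). The new instance satisfies (2.1), and its parameter is $\varepsilon\ell\,O\theta$. Outside the event in (4.11), the entries of this parameter are at most $m^{-a}$ in absolute value, so it lies in $\mathcal T_a$.

Run a protocol with risk $\varepsilon^2$ on $\mathcal T_a$, undo the transformation, and project onto the unit ball. The resulting risk on $\mathcal B_m$ is at most $\ell^{-2}+8me^{-\ell^2/2}$. Theorem 4.7(i) gives
$$B\ge c\,m\min\{\sqrt\kappa,m\}\ge\ell^{-C}d_0\sqrt\kappa .$$

**(4) The lower bound for $\kappa\ge d_0^2$.** Here $d_1^2\le\kappa$. We hide the system (4.10) among the small coefficients and tie $\Theta^{[1]}$ to its solution. Put
$$d=\lfloor d_1/\ell^4\rfloor,\qquad r=J=\lfloor\eta d/2\rfloor,\qquad\beta=d^{-a}\ell^{-2},\qquad K=C_2\varepsilon/\beta,$$
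where $C_2$ is a large absolute constant. The number $d$ is large, since $d_1\ge e^{\ell/(2a+1)}$. Also $4d+1\le d_1\le p$. For large $\ell$,
$$K^2d\le C_2^2\,\kappa\,\ell^{-8a}\le\kappa/1000,\qquad r^2\le\kappa/1000. \tag{4.12}$$

Write the first $4d+1$ coordinates of a vector as $(x_0,Ox)$, with $x_0\in\mathbb R$ and $x=(u,v)\in\mathbb R^{4d}$. On these coordinates, choose the regressors so that
$$\mathcal Q=\lambda\Big(\frac\kappa8\|Mx\|^2+2\,(x_0-K\operatorname{Re}u_1)^2\Big).$$
The rows of $M$ are divided between agents 1 and 2 as before, and agent 2 also holds the last row. By $\|M\|\le2$ and (4.12), the upper bound in (2.1) holds.

For the lower bound in (2.1), write $Mx=(f',f'')$. Then $u=G(f'+\sqrt z\,Uf'')$. Since $G$ is normal, $\|G^*e_1\|=\|F\|$. On $\mathcal H$ this gives $|u_1|^2\le8r\|Mx\|^2$. Together with $\|x\|\le2r\|Mx\|$ and (4.12), we obtain
$$x_0^2+\|x\|^2\le2(x_0-K\operatorname{Re}u_1)^2+(16K^2r+4r^2)\|Mx\|^2\le\mathcal Q/\lambda .$$
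So (2.1) holds on $\mathcal H$.

Take the parameter with $x=\beta(F,\sqrt z\,VF)$ and
$$\Theta^{[1]}=x_0=K\beta\operatorname{Re}F_1=C_2\varepsilon\operatorname{Re}F_1 .$$
The noiseless outputs again do not depend on $(U,V)$. On $\mathcal H$, (4.4) gives $|x_0|\le5C_2\varepsilon\le1$, and $\|x\|\le\beta\sqrt d$. Outside the event in (4.11), we also have $\|Ox\|_\infty\le\beta\ell\le(4d+1)^{-a}$. In that case $\Theta\in\mathcal T_a$.

Suppose that a protocol with $B\le\eta Jd/2$ estimates $\Theta^{[1]}$ with risk $\varepsilon^2$. Let agent 1 divide its estimate by $C_2\varepsilon$, clip it to $[0,5]$, and post it with precision $1/C_2$. This takes a constant number of bits. For fixed $O$, noise and random string, the posted value $\psi$ is $\eta Jd$-simple. But
$$\mathbb E[(\psi-\operatorname{Re}F_1)^2;\mathcal H]\le4/C_2^2+200\,d\,e^{-\ell^2/2}<c_1,$$
which contradicts Lemma 4.5(ii). Hence $B^*(\varepsilon)\ge cd^2\ge\ell^{-C}d_1^2$. $\square$

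**Remark 4.5.** For a fixed small $\varepsilon$ and $\kappa\to\infty$, Theorem 4.8 gives
$$B^*(\varepsilon)=\kappa^{2/(2a+1)+o(1)},$$
although an estimate of this accuracy can be written down with a bounded number of bits. In fixed finite dimension, Theorem 4.7(ii) needs only $O(\log\kappa)$ bits. Part (4) of the proof explains the difference. Under weak excitation, coefficients far too small to matter individually determine the leading one, and the agents must solve for their joint effect.

## 5. An example

In place of simulations, we evaluate Theorem 4.8 for a typical non-persistent excitation. Let $a=2$, $\lambda=t^\gamma$ and $\kappa=t^{1-\gamma}$ with $1/4<\gamma\le1$, and let $p=\lceil t^{1/4}\rceil$. Centralized truncated LS then has risk $O(t^{1/4-\gamma})$. Table 2 gives the optimal total number of bits, up to powers of $\log t$.

**Table 2.** Optimal communication for $|\Theta^{[q]}|\le q^{-2}$.

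| Target risk | $1/4<\gamma\le7/10$ | $7/10\le\gamma\le1$ |
|---|---|---|
| a small constant | $t^{2(1-\gamma)/5}$ | $t^{2(1-\gamma)/5}$ |
| $Ct^{1/4-\gamma}$ | $t^{3/10}$ | $t^{5/12-\gamma/6}$ |

Under persistent excitation, the risk $Ct^{1/4-\gamma}$ costs about $t^{1/4}$ bits, which is the length of one estimate. As the excitation weakens, this target becomes less accurate, yet its cost rises. For $\gamma\le7/10$, an optimal scheme transmits information matrices for about $t^{3/20}$ leading parameters and treats the others by accelerated iteration.

## 6. Concluding Remarks

We determined, up to logarithmic factors, the number of bits that a fixed number of agents need in order to use cooperative excitation. For $p$ parameters, the cost grows like $p\sqrt\kappa$ until it reaches the size of an information matrix. For infinitely many polynomially decaying parameters, it is polynomial in $\kappa$ even at constant accuracy. The lower bounds cover every coding and interaction scheme.

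Several questions remain open. We have not identified the exact logarithmic factors or the optimal dependence on $n$, and Theorem 4.8 does not cover $1<a<3/2$. The upper bounds are for a given horizon and known $\lambda$ and $\kappa$. A protocol that adapts to these quantities online would also be of interest.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan, Even faster accelerated coordinate descent using non-uniform sampling, ICML, 2016.

[2] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, STOC, 2016.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT, 2020.

[5] D. Bump, *Lie Groups*, 2nd ed., Springer, 2013.

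[6] Y. Dagan, G. Kur and O. Shamir, Space lower bounds for linear prediction in the streaming model, COLT, 2019.

[7] P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc., 353 (2001).

[8] D. Ellis, G. Kindler, N. Lifshitz and D. Minzer, Product mixing in compact Lie groups, STOC, 2024.

[9] D. Gan, S. Chen and Y. Wang, Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters, arXiv:2610.39229, 2026.

[10] D. Gan and Z. Liu, Distributed online learning with growing dimensions for stochastic large regression, arXiv:2610.39197, 2026.

[11] D. Gan, S. Xie, Z. Liu and X. Zhang, Distributed adaptive estimation for stochastic large regression models, arXiv:2604.25468, 2026.

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, STOC, 2007.

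[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC, 2024.

[14] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*, Springer, 2009.

[15] B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, STOC, 2011.

[16] J. H. Korhonen and D. Alistarh, Towards tight communication lower bounds for distributed optimisation, NeurIPS, 2021.

[17] S. Kwapień, Decoupling inequalities for polynomial chaos, Ann. Probab., 15 (1987).

[18] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

[19] Y. Nesterov and S. U. Stich, Efficiency of the accelerated coordinate descent method on structured optimization problems, SIAM J. Optim., 27 (2017).

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML, 2017.

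[21] X. Sun and C. Wang, Randomized communication complexity for linear algebra problems over finite fields, STACS, 2012.

[22] J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, J. Complexity, 3 (1987).

[23] S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, SODA, 2020.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[25] S. Xie, Y. Zhang and L. Guo, Convergence of a distributed least squares, IEEE Trans. Automat. Control, 66 (2021).

[26] C. N. Yang, Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors, Rev. Mod. Phys., 34 (1962).

[27] Y. Zhang, J. C. Duchi, M. I. Jordan and M. J. Wainwright, Information-theoretic lower bounds for distributed statistical estimation with communication constraints, NeurIPS, 2013.
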